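\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PX}{\mathcal{P}(X)}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}

\title{Bounded Foresight Equilibrium without Continuous Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Islah and Light prove that a large dynamic economy with compact states, continuous primitives and finitely many aggregate shocks has an $N$-Bounded Foresight Equilibrium ($N$-BFE) if the agents have a continuous optimal policy. When states and actions range over intervals, this hypothesis holds only for a nowhere dense set of payoff functions. We prove existence without it, and without concavity or randomization. Suppose that the initial population and the individual transition laws are atomless, and that these laws are continuous in total variation as functions of the population state. Then, for a dense $G_\delta$ set of payoffs in the uniform norm, an $N$-BFE exists for every $N\le\infty$ and at every date at which the agents re-optimize. The transition laws need not have densities. If instead the atomless economy interacts through finitely many aggregates, and beliefs beyond the horizon are averages of the forecast populations, then an $N$-BFE exists for every payoff and every finite $N$. This second result fails for $N=\infty$ and for infinitely many aggregates. Finally, a single initial atom whose action affects its own transition rules out a $1$-BFE for a nonempty open set of payoffs, when agents extrapolate the last population they foresee.
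\end{abstract}

\section{Introduction}

Households and firms often face nonconvex decisions. They adopt a technology or do not, invest in lumps, or pay a cost to adjust a portfolio. Their optimal policies then jump as the individual state crosses a threshold. In a large economy one expects such jumps to be harmless, because few agents sit exactly at a threshold. This is not automatic. The thresholds and the distribution of agents are both endogenous, and equilibrium can force a whole mass of agents to be indifferent.

\citet{IL} introduced the $N$-Bounded Foresight Equilibrium ($N$-BFE) for economies with heterogeneous agents and aggregate shocks. Agents forecast the population for $N$ periods, treat it as constant afterwards, and use nonrandomized policies. Their Theorem 1 gives existence under compactness and continuity of the primitives, together with one further hypothesis: the optimal policy correspondence has a continuous selection. That hypothesis excludes jumps. With intervals of states and actions, the payoffs that satisfy it are nowhere dense (Proposition \ref{prop:rare}).

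This paper replaces it by conditions on the idiosyncratic risk and keeps the other assumptions. Our main result, Theorem \ref{thm:generic}, assumes that the individual transition laws are atomless and depend on the population state continuously in total variation. The second requirement is vacuous when the population state does not enter the transition function, as in both applications of \citet{IL}. If no atom of the initial population can affect its own transition, then an $N$-BFE exists for a dense $G_\delta$ set of payoffs. One such set serves all horizons, including rational expectations ($N=\infty$), and all later dates of re-optimization. Any payoff can be moved into this set by an arbitrarily small term that depends only on the agent's own state and action.

Two further results complete the picture. Theorem \ref{thm:aggregates} removes the genericity qualifier in atomless economies when $N$ is finite, the population matters only through finitely many aggregates, and beliefs beyond the horizon are averages. Theorem \ref{thm:atoms} shows that the condition on initial atoms is needed. For any transition function, an atom whose action matters rules out a $1$-BFE on a nonempty open set of payoffs, if agents extrapolate the last population they foresee.

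Existence with randomized policies is well understood; see \citet{JR}, \citet{BB} for aggregate shocks, and \citet{SBR}. Results for nonrandomized policies typically use concavity or uniqueness of the optimal action \citep{Miao,Cao,LW}, or complementarities \citep{AJ}. The recent one-period existence result of \citet[Proposition 2.5]{DT} likewise assumes a continuous optimal response or a convexity condition. In static games, an atomless population suffices with finitely many actions or aggregates \citep{Schmeidler,Rath}. It does not suffice in general \citep{KRS}, unless the space of agents is richer than the space of their characteristics \citep{HS}. \citet{CP} obtain pure equilibria generically in large static games with differentiable payoffs. Theorem \ref{thm:aggregates} applies to equilibrium the purification principle that \citet{FP} established for atomless decision processes with finitely many criteria. We know of no earlier counterpart of Theorem \ref{thm:generic} for large dynamic economies.

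The proof of Theorem \ref{thm:generic} starts from the idea of \citet{Harsanyi} that private payoff shocks break ties. We imitate such a shock by a rapidly varying function of the existing state. Two difficulties arise in a dynamic economy. First, the perturbation is paid in every period, so it changes continuation values, and this change could restore the ties. Second, with a continuum of actions no single measure need dominate the possible populations, so agents could steer themselves into the set where ties remain. We handle the first difficulty by perturbing one small region of the state space at a time. We handle the second by a much smaller perturbation that draws all optimal actions toward a finite grid.

Section \ref{sec:example} shows by example what can go wrong. Section \ref{sec:model} presents the model, Section \ref{sec:existence} the results, and Section \ref{sec:applications} two applications. Proofs are in the Appendix.

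\section{Foresight in a Capacity Adjustment Economy}\label{sec:example}

Consider an industry without aggregate shocks. In period $0$ each firm raises or lowers its capacity, $a\in\{-1,1\}$. It makes no further decision. Its capacity deviation $b$ then decays at a firm-specific rate $\rho$, so that $b_t=a\rho^{t-1}$ for $t\ge1$.

Formally, the state is $x=(j,b,\rho,y)\in\{0,1\}\times[-1,1]\times[0,1]^2$. The next state is $(1,a,\rho,\zeta)$ if $j=0$ and $(1,\rho b,\rho,\zeta)$ if $j=1$, where $\zeta$ is uniform on $[0,1]$. Initially $j=b=y=0$ and $\rho$ is uniform. Thus the initial population and all transition laws are atomless. When the population state is $s$, the payoff is
\[
\pi=-b\,H(s),\qquad H(s)=\int b'\,s(dx'),
\]
and the discount factor is $\beta$. Under a policy $g:[0,1]\to\{-1,1\}$, the aggregate in period $t\ge1$ is $H_t=\int_0^1g(\rho)\rho^{t-1}d\rho$.

\subsection{Infinite Foresight}

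The value of action $a$ is $-a\sum_{t\ge1}\beta^t\rho^{t-1}H_t$. The two actions have opposite values, so an optimal action has a nonnegative value. Integrating over $\rho$ gives $-\sum_{t\ge1}\beta^tH_t^2\ge0$ in equilibrium. Hence all moments of $g$ vanish and $g=0$ almost everywhere, which is impossible. There is no rational expectations equilibrium in nonrandomized policies.

\subsection{Bounded Foresight}

Now let firms foresee $N$ periods, $1\le N<\infty$, and expect the population of period $N$ to persist. By Lyapunov's convexity theorem, some $g:[0,1]\to\{-1,1\}$ has $H_1=\dots=H_N=0$. All firms are then indifferent, so $g$ is an equilibrium policy.

This argument needs the number of aggregates to be finite. Suppose that $b$ does not decay and that
\[
\pi=-b\int b'e^{\rho\rho'}s(dx').
\]
For every $N\ge1$, the value of action $a$ is $-a\frac{\beta}{1-\beta}\int_0^1g(\rho')e^{\rho\rho'}d\rho'$. Integrating as before gives $\sum_{n\ge0}\frac1{n!}\big(\int_0^1g(\rho)\rho^nd\rho\big)^2\le0$. So there is no equilibrium for any $N\ge1$. Theorem \ref{thm:generic} implies that both failures are exceptional.

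\section{Model}\label{sec:model}

We use the model of \citet{IL}. We also let the feasible set depend on the aggregate and population states, in order to cover budget constraints.

\textit{Time and agents.} A unit mass of agents acts in periods $t=0,1,\ldots$

\textit{States.} An agent's state lies in a metric space $X$. The aggregate state is a Markov chain on a finite set $Z$ with transition matrix $P$. The population state is an element of $\PX$, the Borel probability measures on $X$ with the weak topology. We fix initial states $z_0\in Z$ and $s_0\in\PX$.

\textit{Actions.} An agent chooses $a\in\Gamma(x,z,s)\subseteq A\subseteq\mathbb{R}^d$.

\textit{States' dynamics.} If the next aggregate state is $z'$, the agent moves to $w(x,z',a,s,\zeta)$. The idiosyncratic shock $\zeta$ is drawn independently from a law $q$ on a compact metric space. We write $p(\cdot\mid x,z',a,s)$ for the distribution of the new state and call it a \emph{transition law}.

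\textit{Payoff.} The single-period payoff is $\pi(x,z,a,s)$ and the discount factor is $\beta\in(0,1)$.

\textit{Information structure.} Let $Z^*$ be the set of finite strings $\nu$ of future aggregate states, including the empty string $\varnothing$, and let $|\nu|$ be the length of $\nu$. A \emph{forecast} is a family $\bs=(s_\nu)_{\nu\in Z^*}$ of population states, where $s_\varnothing$ is the current one. An \emph{information structure} is a pair $\theta=(z,\bs)$. These pairs form the space $\Theta=Z\times\PX^{Z^*}$, with the product topology. After the shocks $\nu$, the structure $\theta$ becomes $\theta_\nu$. Its aggregate state is the last entry of $\nu$ and its forecast is $(s_{\nu\nu'})_{\nu'\in Z^*}$. We set $\theta_\varnothing=\theta$ and $\Gamma(x,\theta)=\Gamma(x,z,s_\varnothing)$.

Let $N$ be finite. A \emph{continuation rule} assigns to each $\nu$ of length $N$ a population state $s^C_\nu$ that is a continuous function of the $N+1$ populations along $\nu$. A forecast is \emph{$N$-bounded} if $s_\varnothing=s_0$ and $s_{\nu\nu'}=s^C_\nu$ whenever $|\nu|=N$ and $\nu'\ne\varnothing$. The rule is an \emph{averaging rule} if $s^C_\nu$ is a convex combination of those populations with fixed weights. A special case is the \emph{last-state rule} $s^C_\nu=s_\nu$. For $N=\infty$ we require only $s_\varnothing=s_0$.

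\begin{assumption}\label{as:1}
The sets $X$ and $A$ are compact. The functions $\pi$ and $w$ are continuous. The correspondence $\Gamma$ is continuous with nonempty compact values.
\end{assumption}

When $\Gamma$ depends only on $x$, this is Assumption 1 of \citet{IL}, with $A$ replaced by the compact set $\Gamma(X)$. We let $\Pi=C(X\times Z\times A\times\PX)$ be the Banach space of payoff functions with the uniform norm.

\subsection{The Agents' Optimization Problem}

Treating the information structure as part of the state makes the agent's problem stationary.

\begin{proposition}\label{prop:bellman}
Suppose that Assumption \ref{as:1} holds. There is a unique pair of continuous functions $V^\pi,Q^\pi$ such that, for $\theta=(z,\bs)$,
\begin{align*}
Q^\pi(x,a,\theta)&=\pi(x,z,a,s_\varnothing)+\beta\sum_{z'\in Z}P(z,z')\int V^\pi(x',\theta_{z'})\,p(dx'\mid x,z',a,s_\varnothing),\\
V^\pi(x,\theta)&=\max_{a\in\Gamma(x,\theta)}Q^\pi(x,a,\theta).
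\end{align*}
Moreover, $\|Q^\pi-Q^{\pi'}\|\le\|\pi-\pi'\|/(1-\beta)$. The set $G^\pi(x,\theta)$ of maximizers is nonempty, has a closed graph in $(\pi,x,\theta)$, and admits a Borel selection.
\end{proposition}

On $N$-bounded forecasts, $V^\pi$ and $G^\pi$ are the value function and the optimal policy correspondence of \citet[Proposition 1]{IL}.

\subsection{$N$-Bounded Foresight Equilibrium}

\begin{definition}
Let $N\in\{0,1,\ldots,\infty\}$. A \emph{randomized $N$-BFE} consists of an $N$-bounded forecast $\bs$ and Borel kernels $\sigma_\nu(da\mid x)$ that satisfy the following conditions, where $\theta=(z_0,\bs)$.
\begin{enumerate}
\item \textbf{Optimality:} $\sigma_\nu(\cdot\mid x)$ is concentrated on $G^\pi(x,\theta_\nu)$ for all $\nu$ and $x$.
\item \textbf{Consistency:} for $|\nu|<N$ and $z'\in Z$,
\begin{equation}\label{eq:consistency}
s_{\nu z'}=\iint p(\cdot\mid x,z',a,s_\nu)\,\sigma_\nu(da\mid x)\,s_\nu(dx).
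\end{equation}
\end{enumerate}
It is an \emph{$N$-BFE} if there are Borel functions $g_\nu:X\to A$ such that $\sigma_\nu(\cdot\mid x)$ is the point mass at $g_\nu(x)$.
\end{definition}

The nonrandomized notion is that of \citet{IL}. An $\infty$-BFE is a rational expectations equilibrium in which actions depend on the individual state and the history of aggregate shocks. The next result follows from the standard argument for anonymous sequential games \citep{JR,BB}.

\begin{proposition}\label{prop:mixed}
Under Assumption \ref{as:1}, a randomized $N$-BFE exists for every $N\le\infty$ and every continuation rule.
\end{proposition}

The issue is therefore whether randomization can be avoided. A continuous selection from $G^\pi$ achieves this, but it is rarely available, even for a single forecast. Let $\bar\theta$ consist of $z_0$ and the constant forecast $s_\nu\equiv s_0$. This forecast is $N$-bounded for every $N$ and every averaging rule.

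\begin{proposition}\label{prop:rare}
Suppose that Assumption \ref{as:1} holds, that $\Gamma\equiv A=[0,1]$, and that $X$ has a connected subset with more than one point. Then the payoffs $\pi$ for which $x\mapsto G^\pi(x,\bar\theta)$ has a continuous selection form a nowhere dense subset of $\Pi$.
\end{proposition}

\section{Existence}\label{sec:existence}

We use two assumptions that do not involve the payoff.

\begin{assumption}\label{as:2}
Every transition law $p(\cdot\mid x,z',a,s)$ is atomless.
\end{assumption}

\begin{assumption}\label{as:3}
(i) For each fixed $(x,z',a)$, the map $s\mapsto p(\cdot\mid x,z',a,s)$ is continuous in total variation.

(ii) Either $\Gamma$ depends only on $x$, or $A=[0,1]$ and $\Gamma(x,z,s)=[0,\bar a(x,z,s)]$.
\end{assumption}

Part (i) holds if $w$ does not depend on $s$, and also if the transition laws have densities that are continuous in $s$. It does not restrict the dependence on $x$ or $a$. The first case of part (ii) is the setting of \citet{IL}, and the second is a budget set.

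An atom $x$ of $s_0$ is \emph{active for $z'$} if two actions $a\in\Gamma(x,z_0,s_0)$ give different laws $p(\cdot\mid x,z',a,s_0)$. It is \emph{active} if it is active for some $z'$. An atomless $s_0$ has no active atom.

\begin{theorem}\label{thm:generic}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold and that $s_0$ has no active atom. There is a dense $G_\delta$ set $\mathcal{G}\subseteq\Pi$ with the following properties.
\begin{enumerate}
\item[(i)] If $\pi\in\mathcal{G}$, then an $N$-BFE exists for every $N\le\infty$ and every continuation rule. In fact, the forecast of any randomized $N$-BFE, paired with any Borel selections $g_\nu(x)\in G^\pi(x,\theta_\nu)$, is an $N$-BFE.
\item[(ii)] Let $\pi\in\mathcal{G}$, and let the economy advance by playing, at each date, the first period of an equilibrium computed at that date. Then (i) holds from every pair $(z_t,s_t)$ that is reached.
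\item[(iii)] For every $\pi\in\Pi$, the set $\{h\in C(X\times A):\pi+h\in\mathcal{G}\}$ is a dense $G_\delta$ in $C(X\times A)$.
\end{enumerate}
\end{theorem}

Both economies of Section \ref{sec:example} satisfy the hypotheses, so $\mathcal{G}$ cannot be replaced by $\Pi$.

\begin{remark}\label{rem:two}
For $N\le2$, parts (i) and (iii) hold without Assumption \ref{as:3}(i). These are the horizons that \citet{IL} simulate.
\end{remark}

We say that the economy has \emph{finitely many aggregates} if $\pi$, $w$ and $\Gamma$ depend on $s$ only through $H(s)=\int\phi\,ds$, for some continuous $\phi:X\to\mathbb{R}^n$.

\begin{theorem}\label{thm:aggregates}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, that $s_0$ has no active atom, and that the economy has finitely many aggregates. Then an $N$-BFE exists for every finite $N$ and every averaging rule. Moreover, for each randomized $N$-BFE there is an $N$-BFE with the same aggregates $H(s_\nu)$ at all $\nu$.
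\end{theorem}

By Section \ref{sec:example}, neither the horizon nor the number of aggregates can be infinite here. The next result shows that both theorems need the condition on initial atoms.

\begin{theorem}\label{thm:atoms}
Suppose that Assumption \ref{as:1} holds and that some atom of $s_0$ is active for a state $z^*$ with $P(z_0,z^*)>0$. Then there is a nonempty open set of payoffs for which no $1$-BFE exists under the last-state rule. If $w$ and $\Gamma$ depend on finitely many aggregates, so does one of these payoffs.
\end{theorem}

Theorems \ref{thm:generic} and \ref{thm:atoms} give a characterization. Suppose that Assumptions \ref{as:1}--\ref{as:3} hold, $P(z_0,\cdot)$ has full support, and agents use the last-state rule. Then the payoffs that admit an $N$-BFE for all $N$ contain a dense $G_\delta$ if and only if $s_0$ has no active atom. Otherwise they are not even dense.

\begin{remark}
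Assumption \ref{as:2} cannot be dropped, even when $s_0$ is atomless. Let $|Z|=1$, $\Gamma\equiv A=\{-1,1\}$ and $X=\{-1,0,1\}\cup[2,3]$, with $s_0$ uniform on $[2,3]$. Agents move from $[2,3]$ to $0$ and from $0$ to $a$, and the states $\pm1$ are absorbing. Put $b(x)=x1_{\{|x|\le1\}}$ and $\pi=-b(x)\int b\,ds$. In an $N$-BFE with $N\ge2$ and the last-state rule, all agents take the same action in period $1$. The opposite action is better by $2\beta/(1-\beta)$. By Proposition \ref{prop:bellman}, no payoff at distance less than $\beta$ from $\pi$ admits such an equilibrium.
\end{remark}

\section{Applications}\label{sec:applications}

In this section $s_0$ is atomless and the agents use an averaging rule.

\subsection{Heterogeneous Agent Models with Aggregate Shocks}

Consider a compact version of the economy of \citet{KS}. The state is $x=(k,y)$, with wealth $k\in[0,1]$ and productivity $y$ in a compact subset of $[0,\infty)$. The gross return $R$ and the wage $W$ are nonnegative continuous functions of $z$ and of mean wealth. An agent saves $a\in[0,\min\{1,Rk+Wy\}]$ and moves to $(a,m(y,\zeta))$. Here $m$ is continuous and $m(y,\zeta)$ has an atomless law for each $y$.

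Assumptions \ref{as:1}--\ref{as:3} hold for any continuous payoff, although different savings decisions give mutually singular transition laws. Theorem \ref{thm:aggregates} gives an $N$-BFE for every finite $N$ and every continuous payoff that depends on $s$ through mean wealth. This includes nonconcave utility and continuous nonconvex adjustment costs. Theorem \ref{thm:generic} covers $N=\infty$ and dependence on the whole wealth distribution, after an arbitrarily small change in the payoff.

\subsection{Dynamic Oligopoly Models with Aggregate Shocks}

Let a firm's capacity range over a compact interval. The firm picks an investment from a finite menu, and its next capacity is a continuous function of its capacity, its investment and a shock, with an atomless law. Its profit is a continuous function of its capacity, its investment, $z$ and total output. An optimal policy that uses two different investments is discontinuous. Theorem \ref{thm:aggregates} nevertheless gives an $N$-BFE for every finite $N$. If capacity instead takes finitely many values, then $s_0$ consists of atoms. By Theorem \ref{thm:atoms}, some restriction on payoffs is then unavoidable as soon as the initial investments matter.

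\section{Conclusion}

With atomless idiosyncratic risk and no active initial atom, bounded foresight equilibria do not require continuous policies. Under Assumption \ref{as:3} they exist for generic payoffs at all horizons. With finitely many aggregates and an averaging rule, they exist for all payoffs at finite horizons, even in economies that have no nonrandomized rational expectations equilibrium.

Two questions remain open. We do not know whether Theorem \ref{thm:generic} needs Assumption \ref{as:3}(i) when $N\ge3$. Also, our perturbations are small only in the uniform norm, and we make no claim about genericity in spaces of differentiable payoffs.

\appendix
\section{Appendix}

The maximum theorem, measurable selection, and the theorems of Baire, Dini and Lusin are used in their standard forms \citep{AB}. We also use two other results from that book. By the Kakutani--Fan--Glicksberg theorem, a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. By Lyapunov's theorem, a finite atomless measure with values in $\mathbb{R}^n$ has a convex range.

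\subsection{Preliminary Results}

\begin{proof}[Proof of Proposition \ref{prop:bellman}]
The space $\Theta$ is compact and metrizable, and $\theta\mapsto\theta_{z'}$ is continuous. By the maximum theorem, the Bellman operator maps $C(X\times\Theta)$ into itself. It is monotone and a $\beta$-contraction. This gives existence, uniqueness and the Lipschitz bound. The properties of $G^\pi$ follow from the maximum theorem and measurable selection.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixed}]
The case $N=0$ is immediate. Otherwise, an $N$-bounded forecast is a continuous function of its coordinates with $1\le|\nu|\le N$. These range over a compact convex product $\mathcal{S}$ of copies of $\PX$. For $\bs\in\mathcal{S}$, let $\Phi(\bs)$ consist of the families
\[
\Big(\int p(\cdot\mid x,z',a,s_\nu)\,\mu_\nu(dx,da)\Big)_{|\nu|<N,\ z'\in Z},
\]
where each $\mu_\nu$ has $X$-marginal $s_\nu$ and is concentrated on the graph of $G^\pi(\cdot,\theta_\nu)$. The set $\Phi(\bs)$ is nonempty and convex.

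To see that $\Phi$ has a closed graph, let $\bs^k\to\bs$ and pass to a subsequence along which each $\mu^k_\nu$ converges. The limit has marginal $s_\nu$. Every point of its support is a limit of points of the supports of the $\mu^k_\nu$, so it lies in the graph of $G^\pi(\cdot,\theta_\nu)$. The integrals converge because $w$ is uniformly continuous. Hence $\Phi$ has a fixed point. Disintegrate the corresponding $\mu_\nu$, and use a Borel selection of $G^\pi$ on the exceptional null sets and for $|\nu|\ge N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rare}]
At the constant forecast, $Q^\pi$ is a function $Q(x,z,a)$. Any $Q'\in C(X\times Z\times A)$ arises in the same way from the payoff $\pi+h$, where
\[
h=Q'-Q-\beta\sum_{z'}P(z,z')\int\Big(\max_{a'}Q'(x',z',a')-\max_{a'}Q(x',z',a')\Big)p(dx'\mid x,z',a,s_0).
\]
Note that $\|h\|\le2\|Q'-Q\|$. We change $Q$ only at $z=z_0$ and drop this argument.

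Fix $\varepsilon>0$. Choose nearby points $x_1\ne x_2$ of the connected set, and actions $a_1<c<a_2$, such that $a_k$ is $\varepsilon$-optimal at $x_k$ for $k=1,2$. Take a continuous $f:X\times A\to[0,1]$ that equals $1$ at $(x_1,a_1)$ and $(x_2,a_2)$ and vanishes on $\{x_1\}\times[c,1]$ and $\{x_2\}\times[0,c]$. Put $Q_1=Q+2\varepsilon f$. Choose $c'\in(c,a_2)$ with $|Q_1(x,c')-Q_1(x,c)|<\varepsilon$ for all $x$. Take a continuous $f_1:A\to[0,1]$ that equals $1$ at $c$ and vanishes at $a_1,c',a_2$. Then $Q'=Q_1-\varepsilon f_1$ satisfies $\|Q'-Q\|\le2\varepsilon$ and
\[
\max_x\big(Q'(x,c)-Q'(x,c')\big)<0,\quad
\max_{a\ge c}Q'(x_1,a)<Q'(x_1,a_1),\quad
\max_{a\le c}Q'(x_2,a)<Q'(x_2,a_2).
\]
These inequalities persist for all payoffs near $\pi+h$. Under them, a selection is below $c$ at $x_1$, above $c$ at $x_2$, and never equal to $c$. So it is not continuous.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

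After rescaling, $A\subseteq[0,1]^d$. For a closed set $D\subseteq X\times A$ and $t\ge1$, let $\RR_t(D)$ be the set of populations that can be reached in $t$ periods with state--action pairs in $D$. Precisely, $m_t\in\RR_t(D)$ if there are populations $m_0=s_0,m_1,\ldots,m_{t-1}$, shocks $z_1,\ldots,z_t$, and probability measures $\mu_n$ on $D$ with $X$-marginals $m_n$, such that
\begin{equation}\label{eq:reach}
m_{n+1}=\int p(\cdot\mid x,z_{n+1},a,m_n)\,\mu_n(dx,da),\qquad 0\le n<t.
\end{equation}
Taking subsequences as in the proof of Proposition \ref{prop:mixed} gives the following stability property.
\begin{itemize}
\item[(S)] If all limit points of sequences $(x_k,a_k)\in D_k$ lie in $D$, then all limit points of sequences $m^k\in\RR_t(D_k)$ lie in $\RR_t(D)$.
\end{itemize}
Define
\[
D^\pi=\{(x,a):a\in G^\pi(x,\theta)\text{ for some }\theta\in\Theta\}.
\]
Since $\Theta$ is compact, $D^\pi$ is closed. For the same reason, if $\pi_k\to\pi$, then the hypothesis of (S) holds for $D_k=D^{\pi_k}$ and $D=D^\pi$. The theorem rests on the following result.

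\begin{proposition}\label{prop:ties}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold. There is a dense $G_\delta$ set $\mathcal{G}\subseteq\Pi$ that satisfies Theorem \ref{thm:generic}(iii) and has the following property. Let $\pi\in\mathcal{G}$ and $\theta\in\Theta$. Let $m$ be the atomless part of $s_0$, or an element of $\RR_t(D^\pi)$ for some $t\ge1$. Then $G^\pi(x,\theta)$ is a singleton for $m$-almost every $x$.
\end{proposition}

We need three lemmas. The first provides a function of the state that behaves like an independent uniform shock.

\begin{lemma}\label{lem:shock}
Let $\lambda$ be a finite Borel measure on a compact metric space $\Omega$. Let $k(\cdot\mid\omega,s)$ be atomless probability measures on $X$ that are Borel in $\omega\in\Omega$ and continuous in $s\in\PX$ in total variation. Let $\psi:X\times\Theta\times[0,1]\to[0,1]$ be continuous. For Borel $\xi:X\to[0,1]$, put
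\[
\psi_\xi(x,\theta)=\psi(x,\theta,\xi(x))-\int_0^1\psi(x,\theta,u)\,du,\qquad
M_\xi(\omega)=\sup_{\theta,s}\Big|\int\psi_\xi(x,\theta)\,k(dx\mid\omega,s)\Big|.
\]
Then for every $\tau>0$ there is a continuous $\xi$ with $\lambda\{M_\xi>\tau\}\le\tau$.
\end{lemma}

\begin{proof}
Fix $\omega$. The functions $(\theta,s)\mapsto\int\psi_\xi\,dk$, indexed by all Borel $\xi$, are bounded by $1$ and equicontinuous on the compact space $\Theta\times\PX$. So the supremum can be taken over a countable dense set, and $M_\xi$ is Borel. Up to any prescribed error, it can also be taken over a finite set that depends on $\omega$ but not on $\xi$.

Partition $X$ into finitely many Borel cells of diameter at most $1/n$. Let $\xi_n$ be constant on each cell, with independent uniform values. For fixed $(\omega,\theta,s)$, the integral $\int\psi_{\xi_n}dk$ is a sum of independent centered terms, one for each cell $B$, bounded by $k(B\mid\omega,s)$. Its variance is at most $\max_Bk(B\mid\omega,s)$. This tends to $0$, because $k$ is atomless and $X$ is compact. By the previous paragraph, $\mathbb{E}M_{\xi_n}(\omega)\to0$ for every $\omega$. Dominated convergence and Fubini's theorem now give a Borel $\xi$ with $\int M_\xi\,d\lambda<\tau^2$.

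Let $(s^j)$ be dense in $\PX$. Choose continuous $\xi^l:X\to[0,1]$ that converge to $\xi$ almost everywhere for the measure $\sum_j2^{-j}\int k(\cdot\mid\omega,s^j)\lambda(d\omega)$. For $\lambda$-almost every $\omega$, we have $\int\psi_{\xi^l}dk\to\int\psi_\xi\,dk$ at every $(\theta,s^j)$. By equicontinuity the convergence is uniform in $(\theta,s)$. Thus $\int M_{\xi^l}d\lambda<\tau^2$ for large $l$, and Markov's inequality completes the proof.
\end{proof}

For $C\subseteq X\times A$, write $C(x)=\{a:(x,a)\in C\}$. We call a closed set $C$ an \emph{$\varepsilon$-grid} if, for all $(x,z,s)$, every action in $\Gamma(x,z,s)$ is within distance $\varepsilon$ of an action in $C(x)\cap\Gamma(x,z,s)$.

\begin{lemma}\label{lem:grid}
Suppose that Assumptions \ref{as:1} and \ref{as:3}(ii) hold, and let $\varepsilon>0$. There are Borel functions $\alpha_1,\ldots,\alpha_J:X\to A$ with the following property. If their restrictions to a nonempty compact set $X_0$ are continuous, then some $\varepsilon$-grid $C$ satisfies $C(x)=\{\alpha_1(x),\ldots,\alpha_J(x)\}$ for all $x\in X_0$.
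\end{lemma}

\begin{proof}
For budget sets, let the $\alpha_j$ be the multiples of $\varepsilon$ in $[0,1]$, including $0$, and put $C=X\times\{\alpha_1,\ldots,\alpha_J\}$.

Now let $\Gamma$ depend only on $x$, and put $\rho=\varepsilon/3$. Take a finite $\rho/2$-dense set $\{c_j\}$ in $A$. Let $\alpha_j(x)$ be a Borel choice of a point of $\Gamma(x)$ nearest to $c_j$. These points are $\rho$-dense in $\Gamma(x)$. Add to the metric of $X$ the Hausdorff distance between $\Gamma(x)$ and $\Gamma(x')$. This keeps the topology and makes $\Gamma$ $1$-Lipschitz. With the sum metric on $X\times A$, define
\[
C_0=\{(x,\alpha_j(x)):x\in X_0,\ j\le J\},\qquad
C=\{(x,a):a\in\Gamma(x),\ \dist((x,a),C_0)\le3\dist(x,X_0)\}.
\]
Both sets are compact, and they agree over $X_0$.

Let $a\in\Gamma(x)$, and let $\bar x$ be a point of $X_0$ nearest to $x$, at distance $\ell$. For some $j$ we have $|a-\alpha_j(\bar x)|\le\ell+\rho$. If $\ell\ge\rho$, then $a\in C(x)$. If $\ell<\rho$, take $a'\in\Gamma(x)$ with $|a'-\alpha_j(\bar x)|\le\ell$. Then $a'\in C(x)$ and $|a-a'|\le3\rho$.
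\end{proof}

The third lemma shows that a single artificial shock works for all populations that can be reached on a suitable grid.

\begin{lemma}\label{lem:reach}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold. Let $\psi$ be as in Lemma \ref{lem:shock}, and let $t\ge1$, $\varepsilon>0$ and $0<\tau<1/2$. There are a continuous $\xi:X\to[0,1]$ and an $\varepsilon$-grid $C$ such that
\[
\int\psi_\xi(x,\theta)\,m(dx)\le4\tau\qquad\text{for all }\theta\in\Theta\text{ and }m\in\RR_t(C).
\]
\end{lemma}

\begin{proof}
Take $\alpha_1,\ldots,\alpha_J$ from Lemma \ref{lem:grid}. For $\boldsymbol m=(m_0,\ldots,m_{t-1})\in\PX^t$, define finite measures
\[
\lambda_0^{\boldsymbol m}=s_0,\qquad
\lambda_{n+1}^{\boldsymbol m}=\sum_{j\le J}\sum_{z\in Z}\int p(\cdot\mid x,z,\alpha_j(x),m_n)\,\lambda_n^{\boldsymbol m}(dx),\qquad
\Lambda^{\boldsymbol m}=\sum_{n<t}\lambda_n^{\boldsymbol m}.
\]
By induction, Assumption \ref{as:3}(i) and dominated convergence, these measures are continuous in $\boldsymbol m$ in total variation. Since $\PX^t$ is compact, finitely many of the $\Lambda^{\boldsymbol m}$ are $\tau$-dense among all of them. Their sum $\lambda$ satisfies
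\[
\Lambda^{\boldsymbol m}(B)\le\lambda(B)+\tau\qquad\text{for all }\boldsymbol m\text{ and all Borel sets }B.
\]

Apply Lemma \ref{lem:shock} to $\Omega=X\times\{1,\ldots,J\}\times Z$, with the product of $\lambda$ and counting measure, and to the laws $p(\cdot\mid x,z,\alpha_j(x),s)$. Together with Lusin's theorem, this gives a continuous $\xi$ and a compact set $X_0$ with $\lambda(X\setminus X_0)\le2\tau$, such that the $\alpha_j$ are continuous on $X_0$ and
\begin{equation}\label{eq:good}
\int\psi_\xi(x',\theta)\,p(dx'\mid x,z,\alpha_j(x),s)\le\tau\qquad\text{for all }x\in X_0\text{ and all }j,z,s,\theta.
\end{equation}
The set $X_0$ is nonempty because $\lambda(X)\ge1$. Let $C$ be the corresponding grid from Lemma \ref{lem:grid}.

Let $m_t\in\RR_t(C)$ be generated as in \eqref{eq:reach}, and put $\boldsymbol m=(m_0,\ldots,m_{t-1})$. Disintegrating the $\mu_n$ gives a Markov chain of states and actions whose law in period $n$ is $\mu_n$. Whenever its state $x_n$ is in $X_0$, its action is one of the $\alpha_j(x_n)$. By induction, the law of $x_n$ on the event $\{x_0,\ldots,x_{n-1}\in X_0\}$ is at most $\lambda^{\boldsymbol m}_n$. Summing over the first exit time from $X_0$ gives
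\[
m_{t-1}(X\setminus X_0)\le\Lambda^{\boldsymbol m}(X\setminus X_0)\le3\tau.
\]
Now integrate $\psi_\xi$ against \eqref{eq:reach} with $n=t-1$. Use \eqref{eq:good} on $X_0$ and $\psi_\xi\le1$ elsewhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ties}]
\emph{Step 1: A continuous measure of ties.} Fix a coordinate $i\le d$. For $u\in\mathbb{R}$ and $r>0$, put
\begin{align*}
F^\pi(x,\theta,u)&=\max_{a\in\Gamma(x,\theta)}\{Q^\pi(x,a,\theta)+ua_i\},\\
\Delta^\pi_r(x,\theta,u)&=\frac{F^\pi(x,\theta,u+r)+F^\pi(x,\theta,u-r)-2F^\pi(x,\theta,u)}{r}.
\end{align*}
The function $F^\pi$ is convex in $u$, with slopes in $[0,1]$. Hence $\Delta_r^\pi$ takes values in $[0,1]$ and is nondecreasing in $r$. It is jointly continuous in $(\pi,x,\theta,u)$. Using two optimal actions in $F^\pi(x,\theta,\pm r)$ gives
\begin{equation}\label{eq:width}
|a_i-a_i'|\le\Delta^\pi_r(x,\theta,0)\qquad\text{for }a,a'\in G^\pi(x,\theta).
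\end{equation}
The increment $I(u)=F^\pi(x,\theta,u+r)-F^\pi(x,\theta,u)$ lies in $[0,r]$. For $\delta>0$ we therefore have $\int_0^\delta(I(u)-I(u-r))\,du=\int_{\delta-r}^\delta I-\int_{-r}^0I\le r^2$. That is,
\begin{equation}\label{eq:average}
\int_0^1\Delta_r^\pi(x,\theta,\delta u)\,du\le r/\delta.
\end{equation}

\emph{Step 2: Small regions.} Fix $\kappa\in(0,1)$ and put $\eta=(1-\beta)\kappa^2/20$. The probability that a transition law gives to a closed ball is upper semicontinuous in $(x,z',a,s)$. By Assumption \ref{as:2}, it decreases to $0$ as the ball shrinks to its center. By Dini's theorem the convergence is uniform. So $X$ has an open cover $U_1,\ldots,U_L$ such that every transition law gives each $U_l$ probability at most $\eta$. Take a continuous partition of unity $\chi_1,\ldots,\chi_L$ with $\operatorname{supp}\chi_l\subseteq U_l$.

For $t\ge1$ and $l\le L$, let $O=O(i,\kappa,t,l)$ be the set of payoffs $\pi$ for which there is $r>0$ with
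\begin{equation}\label{eq:O}
\int\chi_l(x)\big(\Delta_r^\pi(x,\theta,0)-2\kappa\big)\,m(dx)<\kappa/L\qquad\text{for all }\theta\in\Theta,\ m\in\RR_t(D^\pi).
\end{equation}
This set is open. Indeed, suppose that $\pi_k\to\pi$ and that each $\pi_k$ violates \eqref{eq:O} for a given $r$. By compactness, (S) and the continuity of $\Delta_r$, so does $\pi$.

In Steps 3--5 we show that, for every $\pi\in\Pi$ and $\delta>0$, there is $h\in C(X\times A)$ with $\|h\|\le\delta$ and $\pi+h\in O$.

\emph{Step 3: The perturbation.} Set
\[
r=\kappa\delta,\qquad\gamma=\eta\delta,\qquad e=\frac{\gamma}{1-\beta}=\frac{\kappa^2\delta}{20},\qquad\tau=\frac{\kappa}{5L}.
\]
By uniform continuity there is $\varepsilon>0$ such that, for all $x$ and $\theta$,
\begin{equation}\label{eq:mesh}
|Q^\pi(x,a,\theta)-Q^\pi(x,a',\theta)|+\delta|a-a'|\le\gamma\qquad\text{whenever }|a-a'|\le\varepsilon.
\end{equation}
Apply Lemma \ref{lem:reach} to $\psi(x,\theta,u)=\chi_l(x)\Delta_r^\pi(x,\theta,\delta u)$. We obtain a continuous $\xi$ and an $\varepsilon$-grid $C$. By \eqref{eq:average}, $\int_0^1\psi\,du\le\kappa\chi_l$. Hence
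\begin{equation}\label{eq:Psi}
\Psi(\theta,m):=\int\chi_l(x)\big(\Delta_r^\pi(x,\theta,\delta\xi(x))-\kappa\big)\,m(dx)\le4\tau\qquad\text{for all }\theta\in\Theta,\ m\in\RR_t(C).
\end{equation}
The function $\Psi$ is continuous on $\Theta\times\PX$. Take a continuous $\tilde\chi:X\to[0,1]$ that equals $1$ on $\operatorname{supp}\chi_l$ and $0$ outside $U_l$. Define
\[
h_n(x,a)=\delta\tilde\chi(x)\xi(x)a_i-4e\min\{1,\,n\dist((x,a),C)\},\qquad\pi_n=\pi+h_n.
\]
The two terms have opposite signs and $4e\le\delta$, so $\|h_n\|\le\delta$.

\emph{Step 4: Continuation values barely move.} Let $T_n$ be the Bellman operator for $\pi_n$. By \eqref{eq:mesh}, at every $(x,\theta)$ some feasible action in $C(x)$ is $\gamma$-optimal for $Q^\pi$. At this action $h_n\ge0$. Hence
\[
T_n(V^\pi-e)\ge V^\pi-\gamma-\beta e=V^\pi-e.
\]
Next, $h_n\le\delta\tilde\chi$, and $\delta\tilde\chi$ has integral at most $\gamma$ under every transition law. Hence
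\[
T_n(V^\pi+\delta\tilde\chi+\beta e)\le V^\pi+\delta\tilde\chi+\beta(\gamma+\beta e)=V^\pi+\delta\tilde\chi+\beta e.
\]
Since $T_n$ is a monotone contraction, $-e\le V^{\pi_n}-V^\pi\le\delta\tilde\chi+\beta e$. Integrating against the transition laws gives
\begin{equation}\label{eq:Q}
\|Q^{\pi_n}-Q^\pi-h_n\|\le e.
\end{equation}

\emph{Step 5: $\pi_n\in O$ for large $n$.} We draw two consequences from \eqref{eq:Q}.

First, every $(x,a)\in D^{\pi_n}$ is within distance $1/n$ of $C$. To see this, let $a\in\Gamma(x,\theta)$ with $\dist((x,a),C)\ge1/n$. Take a feasible $a'\in C(x)$ with $|a-a'|\le\varepsilon$. By \eqref{eq:mesh} and \eqref{eq:Q},
\[
Q^{\pi_n}(x,a',\theta)-Q^{\pi_n}(x,a,\theta)\ge4e-\gamma-2e>0,
\]
so $a$ is not optimal.

Second, let $x\in\operatorname{supp}\chi_l$. Then $|Q^{\pi_n}-Q^\pi-\delta\xi(x)a_i|\le5e$ at $x$. Thus $|F^{\pi_n}(x,\theta,u)-F^\pi(x,\theta,u+\delta\xi(x))|\le5e$ for all $u$. Since $20e/r=\kappa$,
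\[
\Delta_r^{\pi_n}(x,\theta,0)\le\Delta_r^\pi(x,\theta,\delta\xi(x))+\kappa.
\]
So the integral in \eqref{eq:O}, computed for $\pi_n$, is at most $\Psi(\theta,m)$.

Suppose that $\pi_n\notin O$ for infinitely many $n$. For these $n$ there are $\theta^n$ and $m^n\in\RR_t(D^{\pi_n})$ with $\Psi(\theta^n,m^n)\ge\kappa/L=5\tau$. Let $(\theta,m)$ be a limit point. Then $\Psi(\theta,m)\ge5\tau$. By the first consequence and (S), $m\in\RR_t(C)$. This contradicts \eqref{eq:Psi}.

\emph{Step 6: The initial period.} If $s_0$ has a nonzero atomless part, normalize that part to a probability measure $m$. Define $O(i,\kappa,0,l)$ by \eqref{eq:O} with this single measure in place of $\RR_t(D^\pi)$. This set is open. Steps 3--5 apply with $C=X\times A$ and with $\xi$ given by Lemma \ref{lem:shock} for $k\equiv m$. If $s_0$ is purely atomic, put $O(i,\kappa,0,l)=\Pi$.

\emph{Step 7: Conclusion.} Let $\mathcal{G}$ be the intersection of the sets $O(i,\kappa,t,l)$ over all $i$, all $\kappa\in\{1/2,1/3,\ldots\}$, all $t\ge0$ and all $l$. For each $\pi$, each set $\{h:\pi+h\in O\}$ is open and dense in $C(X\times A)$. Baire's theorem gives Theorem \ref{thm:generic}(iii). In particular, $\mathcal{G}$ is a dense $G_\delta$ in $\Pi$.

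Let $\pi\in\mathcal{G}$, and let $\theta$ and $m$ be as in the statement, with $m$ normalized. Since $\Delta_r^\pi$ is nondecreasing in $r$, one $r$ serves for all $l$ in \eqref{eq:O}. Summing over $l$ and using \eqref{eq:width} gives
\[
\int\max_{a,a'\in G^\pi(x,\theta)}|a_i-a'_i|\;m(dx)\le3\kappa.
\]
The integrand is upper semicontinuous, hence Borel. As $\kappa$ and $i$ are arbitrary, $G^\pi(x,\theta)$ is a singleton $m$-almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic} and Remark \ref{rem:two}]
Take $\mathcal{G}$ from Proposition \ref{prop:ties}, so that (iii) holds, and let $\pi\in\mathcal{G}$. A randomized $N$-BFE exists by Proposition \ref{prop:mixed}. Let $(\bs,\sigma)$ be any such equilibrium, and let $g_\nu$ be Borel selections from $G^\pi(\cdot,\theta_\nu)$.

For $1\le|\nu|<N$ we have $s_\nu\in\RR_{|\nu|}(D^\pi)$. Hence $\sigma_\nu(\cdot\mid x)$ is the point mass at $g_\nu(x)$ for $s_\nu$-almost every $x$. At $\nu=\varnothing$ the same holds for the atomless part of $s_0$. At an atom of $s_0$, all feasible actions give the same transition laws. So replacing $\sigma$ by $g$ preserves \eqref{eq:consistency}. This proves (i).

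A population reached at date $t\ge1$ as in (ii) lies in $\RR_t(D^\pi)$. In a randomized $N$-BFE that starts from it, $s_\nu\in\RR_{t+|\nu|}(D^\pi)$ for $|\nu|<N$. The same argument therefore proves (ii).

Finally, for $N\le2$ part (i) uses Proposition \ref{prop:ties} only for $t\le1$. For $t=1$, the proof of Lemma \ref{lem:reach} needs \eqref{eq:good} only at $s=s_0$. We may then take $\lambda=s_0$ and apply Lemma \ref{lem:shock} to the laws $p(\cdot\mid x,z,\alpha_j(x),s_0)$, which are constant in $s$. Assumption \ref{as:3}(i) is used nowhere else.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:aggregates} and \ref{thm:atoms}}

\begin{proof}[Proof of Theorem \ref{thm:aggregates}]
Let $(\bs,\sigma)$ be a randomized $N$-BFE, which exists by Proposition \ref{prop:mixed}. Until the last paragraph, evaluate all transition laws at the fixed forecast $\bs$. We replace the kernels $\sigma_\nu$ with $|\nu|<N$ by selections $g_\nu$ from $G^\pi(\cdot,\theta_\nu)$. We do so one at a time, in order of decreasing $|\nu|$, and preserve the aggregates generated at all strings of length at most $N$.

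When we reach $\nu$, the policies at its predecessors are unchanged, so the population at $\nu$ is still $s_\nu$. For each strict extension $\nu'$ of $\nu$ with $|\nu'|\le N$, consider the expectation of $\phi$ at $\nu'$ for an agent who has state $x$ and action $a$ at $\nu$ and then follows the current policies. Stack these finitely many vectors into a bounded Borel function $R(x,a)$. The policy at $\nu$ affects the aggregates only through $\iint R\,d\sigma_\nu\,ds_\nu$.

Let $m$ be the atomless part of $s_\nu$. By Assumption \ref{as:2}, $m=s_\nu$ unless $\nu=\varnothing$. At the atoms of $s_0$, the vector $R(x,a)$ is the same for all feasible $a$. So it suffices to show that $\iint R\,d\sigma_\nu\,dm$ belongs to
\[
K=\Big\{\int R(x,g(x))\,m(dx):g\text{ is a Borel selection from }G^\pi(\cdot,\theta_\nu)\Big\}.
\]
The set $K$ is convex. Indeed, given selections $g$ and $g'$, apply Lyapunov's theorem to the measure $(R(x,g(x))-R(x,g'(x)))\,m(dx)$ and paste $g$ and $g'$ along the resulting set.

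Write $\sigma_\nu(\cdot\mid x)$ as the law of $f(x,U)$, with $f$ Borel and $U$ uniform on $[0,1]$. Wherever $f(x,u)\notin G^\pi(x,\theta_\nu)$, replace it by a fixed Borel selection; this does not change the law. The bounded random vector $\int R(x,f(x,U))\,m(dx)$ takes values in $K$. A convex set in finite dimension contains the mean of every bounded random vector with values in it. Thus $\iint R\,d\sigma_\nu\,dm\in K$, which gives $g_\nu$.

Let $\bs'$ be the $N$-bounded forecast generated by $g$. Then $H(s'_\nu)=H(s_\nu)$ for $|\nu|\le N$. The same holds for all $\nu$, because $H$ is affine and the continuation rule is an average. So payoffs, feasible sets and transition laws are the same under $\bs'$ and $\bs$. Hence $g$ is optimal for $\bs'$ and satisfies \eqref{eq:consistency}. For $|\nu|\ge N$, use any Borel selection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:atoms}]
Let $x^*$ be the atom. Choose $f\in C(X)$ such that
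\[
y(x,a)=\int f(x')\,p(dx'\mid x,z^*,a,s_0)
\]
is not constant over the feasible actions at $x^*$. Let $y_-(x)$ and $y_+(x)$ be the minimum and the maximum of $y(x,\cdot)$ over $\Gamma(x,z_0,s_0)$. They are continuous. Put
\[
c=s_0(\{x^*\})\big(y_+(x^*)-y_-(x^*)\big)>0,\qquad M=\int y_+\,ds_0-c/2.
\]
Define the continuous functions
\begin{align*}
W(x,z,s)&=\frac{1_{\{z=z^*\}}\,f(x)}{\beta P(z_0,z^*)}\Big(M-\int f\,ds\Big),\\
\bar W(x,z,a,s)&=\beta\sum_{z'}P(z,z')\int W(x',z',s)\,p(dx'\mid x,z',a,s),\\
v(x,a)&=\big(y(x,a)-y_-(x)\big)\big(y(x,a)-y_+(x)\big)+\dist(x,x^*)\,y(x,a)+\bar W(x,z_0,a,s_0),\\
\pi(x,z,a,s)&=v(x,a)-\max_{a'\in\Gamma(x,z,s)}v(x,a')+W(x,z,s)-\bar W(x,z,a,s).
\end{align*}
The payoff $\pi$ depends on $s$ only through $w$, $\Gamma$ and $\int f\,ds$. This gives the last assertion, once we show that no payoff near $\pi$ admits a $1$-BFE.

At a constant forecast $s$, the function $W(\cdot,\cdot,s)$ solves the Bellman equation, so it is the value function. Consider a $1$-bounded forecast under the last-state rule, and put $\vartheta=M-\int f\,ds_{z^*}$. Up to a term that does not depend on $a$, the function $Q^\pi$ in period $0$ equals
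\[
(y-y_-)(y-y_+)+\big(\dist(x,x^*)+\vartheta\big)y.
\]
This expression is strictly convex in $y$, so every optimal action has $y\in\{y_-,y_+\}$. It has $y=y_+$ if $\dist(x,x^*)+\vartheta>0$, and $y=y_-$ if $\dist(x,x^*)+\vartheta<0$.

Suppose that $\pi_n\to\pi$ and that each $\pi_n$ has a $1$-BFE, with forecast $\bs^n$ and initial policy $g^n$. Along a subsequence, $\bs^n\to\bs$ and $g^n(x^*)\to a^*$. By Proposition \ref{prop:bellman}, every limit point of $g^n(x)$ is optimal for $\pi$ at $\bs$. By consistency, the number $\vartheta$ associated with $\bs$ is
\[
\vartheta=M-\lim_n\int y(x,g^n(x))\,s_0(dx).
\]
If $y(x^*,a^*)=y_-(x^*)$, then optimality at $x^*$ gives $\vartheta\le0$. But the limit above is then at most $\int y_+ds_0-c$, so $\vartheta\ge c/2$.

If $y(x^*,a^*)=y_+(x^*)$, then optimality at $x^*$ gives $\vartheta\ge0$. Hence $y(x,g^n(x))\to y_+(x)$ for every $x$, and dominated convergence gives $\vartheta=-c/2$.

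Both cases are contradictory. So no payoff in some neighborhood of $\pi$ admits a $1$-BFE.
\end{proof}

\end{document}
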